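\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{S}^1}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Maximal Steklov-Neumann eigenvalues]{Maximal Steklov-Neumann eigenvalues and the sharp remainder in the Hersch-Payne-Schiffer inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
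\subjclass[2020]{35P15, 49R05, 31A25, 30J10, 90C22}
\keywords{Steklov-Neumann eigenproblem, Hersch-Payne-Schiffer inequality, stability, symmetry of maximizers, max-cut relaxation}

\begin{abstract}
Let $\Omega$ be a bounded, simply connected planar domain with smooth boundary. By the Hersch-Payne-Schiffer inequality, the $k$-th Steklov eigenvalue of a boundary density, multiplied by the mass of the density, is at most $2\pi k$. We prove a stability theorem for this inequality for every $k\ge2$. A nearly extremal density is close to a sum of $k$ Poisson kernels, and its deficit is bounded below, with the sharp constant, by the semidefinite relaxation of a max-cut problem on their poles. We use this to maximize the $k$-th Steklov-Neumann eigenvalue when the Steklov condition occupies a small fraction $\alpha$ of the boundary. For every $\Omega$, we find two-term asymptotics for the maximum, and the location and profile of the maximizing densities. For a disk, every $k\ge2$, and small $\alpha$, we prove that the maximizing density is unique up to rotation and has the symmetries of a regular $k$-gon, as conjectured by Kao, Osting, Tan, and Viator. The maximal eigenvalue has multiplicity two for even $k$ and three for odd $k$, in each case one more than conjectured.
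\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\R^2$ be a bounded, simply connected domain with $C^2$ boundary $\Gamma$, and let $\Gamma_S\subset\Gamma$ have positive length. The Steklov-Neumann (S-N) eigenproblem is
\begin{subequations}
\begin{alignat}{2}
\Delta u&=0&&\qquad\text{in }\Omega,\\
\partial_nu&=\sigma u&&\qquad\text{on }\Gamma_S,\\
\partial_nu&=0&&\qquad\text{on }\Gamma\setminus\Gamma_S.
\end{alignat}
\end{subequations}
Its eigenvalues, repeated according to multiplicity, form a sequence $0=\sigma_0<\sigma_1\le\sigma_2\le\cdots$. Given $k\ge1$ and $\alpha\in(0,1)$, we ask how to place $\Gamma_S$ so as to approach
\begin{equation}\label{e:Max}
\sigma^\triangle_{k,\alpha}=\sup_{|\Gamma_S|=\alpha|\Gamma|}\sigma_k(\Gamma_S).
\end{equation}

This question is due to Nigam \cite[Problem 4.1]{AimPL}. In \cite{KOTV}, Kao, Osting, Tan, and Viator relaxed it to a problem for densities and computed maximizers on a disk. For $k\ge2$, their Conjecture~1.6(2) predicts that the maximizer is unique up to rotation and $k$-fold symmetric. It also predicts that in each period the maximizer equals one on an arc and is convex elsewhere, and that the eigenvalue is simple for even $k$ and double for odd $k$. In \cite{KM}, Kao and Mohammadi treated densities lying between two positive constants and showed that the first eigenvalue of a disk has infinitely many maximizers. In \cite{Sun}, Sun solved the companion minimization problem on a disk for $k=1$. The same paper shows that maximizing densities are positive and H\"older continuous, and gives the asymptotics of the even-index maxima as $\alpha\to1$. Here we study the opposite regime, $\alpha\to0$, in which there is no limiting density to perturb.

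\subsection*{Weighted Steklov eigenvalues and the Hersch-Payne-Schiffer inequality}
For a density $\rho\ge0$, let $0=\lambda_0<\lambda_1(\rho)\le\lambda_2(\rho)\le\cdots$ be the eigenvalues of
\[
\Delta u=0\quad\text{in }\Omega,\qquad\partial_nu=\lambda\rho u\quad\text{on }\Gamma.
\]
The relaxed problem is
\begin{equation}\label{e:Relax}
\lambda^\triangle_{k,\alpha}=\max_{\rho\in\calA_\alpha}\lambda_k(\rho),\qquad
\calA_\alpha=\Big\{0\le\rho\le1,\ \int_\Gamma\rho\,ds=\alpha|\Gamma|\Big\}.
\end{equation}
The maximum is attained and equals $\sigma^\triangle_{k,\alpha}$ \cite[Theorems 1.1 and 1.3]{KOTV}. It is bounded by the Hersch-Payne-Schiffer inequality \cite{HPS},
\begin{equation}\label{e:HPS}
\lambda_k(\rho)\int_\Gamma\rho\,ds\le2\pi k .
\end{equation}
For $k=1$ this is Weinstock's inequality \cite{W}, whose stability was analyzed by Bucur and Nahon \cite{BN}; see \cite{KNPS} for the Laplacian on closed surfaces. In \cite{GP}, Girouard and Polterovich showed that \eqref{e:HPS} is sharp for all $k$ and strict for $k=2$. In \cite{FS}, Fraser and Schoen showed that no smooth metric attains equality for $k\ge3$. We know of no quantitative version of \eqref{e:HPS} for $k\ge2$. As we will see, \eqref{e:Relax} is governed for small $\alpha$ by the sharp form of such a statement.

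\subsection*{Main results}
By conformal invariance, it suffices to study \eqref{e:HPS} on the unit disk $\D$.

\begin{defin}
For $a,a'\in\D$ and $z\in\T$, let
\[
P_a(z)=\frac{1-|a|^2}{|z-a|^2},\qquad\kappa(a,a')=\frac{(1-|a|^2)(1-|a'|^2)}{|1-\bar aa'|^2}.
\]
For symmetric weights $\kappa_{ij}\ge0$, $1\le i\ne j\le k$, let
\[
\MC(\kappa_{ij})=\max\Big\{\sum_{i<j}\kappa_{ij}(1-\nu_i\cdot\nu_j)\colon\nu_j\in\R^k,\ |\nu_j|=1\Big\}.
\]
Finally, let $E(\psi)$ be the Dirichlet energy of the harmonic extension of $\psi$, and let
\[
\|\psi\|=\|\psi\|_\infty+E(\psi)^{1/2},\qquad\|W\|_*=\sup_{\|\psi\|\le1}\int_{\T}W\psi\,d\theta .
\]
\end{defin}
The kernels $P_a$, which we call bubbles, are the M\"obius images of the constant density. The number $\kappa(a,a')$ is small when $a$ and $a'$ are hyperbolically far apart. The quantity $\MC$ is twice the Goemans-Williamson relaxation of the maximum cut \cite{GW}.

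\begin{thm}(Stability)\label{t:Stab}
For each $k\ge2$ there are $c,C,D_0>0$ with the following property. Let $\rho\in L^p(\T)$, $p>1$, be nonnegative and nonzero, and suppose that
\[
D:=k-\frac{\lambda_k(\rho)}{2\pi}\int_{\T}\rho\,d\theta\le D_0 .
\]
Then $D>0$, and there are $a_1,\dots,a_k\in\D$ such that
\begin{equation}\label{e:Stab}
\MC\big(\kappa(a_i,a_j)\big)+c\,\Big\|\lambda_k(\rho)\rho-\sum_{j=1}^kP_{a_j}\Big\|_*^2\le\Big(1+\frac{C}{\log(1/D)}\Big)D .
\end{equation}
The coefficient $1$ in front of $\MC$ cannot be increased.
\end{thm}

For a general domain, let $\Phi\colon\D\to\Omega$ be a conformal map and put
\[
K_\Omega(\Phi(x),\Phi(y))=\frac1{|\Phi'(x)||\Phi'(y)||x-y|^2},\qquad
\calC_k(\Omega)=\min_{z_1,\dots,z_k\in\Gamma}\MC\big(K_\Omega(z_i,z_j)\big).
\]
The function $-K_\Omega/\pi$ is the kernel of the Dirichlet-to-Neumann operator of $\Omega$. The minimum is attained because $\MC$ blows up when two points collide.

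\begin{thm}(Small Steklov fraction)\label{t:Asym}
Let $k\ge2$. As $\alpha\to0$,
\begin{equation}\label{e:Asym}
\sigma^\triangle_{k,\alpha}=\lambda^\triangle_{k,\alpha}=\frac{2\pi k}{\alpha|\Gamma|}-\frac{8\,\calC_k(\Omega)}{\pi k^2}\,\alpha|\Gamma|+o(\alpha).
\end{equation}
Suppose that $\rho_\alpha\in\calA_\alpha$ and $\lambda_k(\rho_\alpha)=\lambda^\triangle_{k,\alpha}+o(\alpha)$. Then there are $k$ points of $\Gamma$, with arclength coordinates $s_{j,\alpha}$, whose configuration accumulates only at minimizers for $\calC_k(\Omega)$, such that
\[
\rho_\alpha\Big(s_{j,\alpha}+\frac{\alpha|\Gamma|}{\pi k}\,y\Big)\overset{*}{\rightharpoonup}\frac1{1+y^2}\quad\text{in }L^\infty(\R),\qquad j=1,\dots,k.
\]
\end{thm}
Each of the $k$ peaks thus carries the fraction $1/k$ of the mass. For a disk we obtain exact statements at positive $\alpha$.

\begin{thm}(Disk)\label{t:Disk}
Let $\Omega=\D$ and $k\ge2$. There is $\alpha_k>0$ such that the following hold.
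\begin{enumerate}
\item (Value and location) The minimizers for $\calC_k(\D)$ are the regular $k$-gons. As $\alpha\to0$,
\[
\lambda^\triangle_{k,\alpha}=\begin{cases}k/\alpha-k\alpha+o(\alpha),&k\text{ even},\\ k/\alpha-(k-1/k)\alpha+o(\alpha),&k\text{ odd}.\end{cases}
\]
\item (Multiplicity) For $\alpha<\alpha_k$, the eigenvalue $\lambda_k$ of a maximizer in \eqref{e:Relax} has multiplicity exactly two if $k$ is even and exactly three if $k$ is odd.
\item (Uniqueness and symmetry) For $\alpha<\alpha_k$, the maximizer is unique up to rotation. It is invariant under the rotation by $2\pi/k$ and under a reflection.
\end{enumerate}
\end{thm}

Theorem~\ref{t:Disk}(3) proves the uniqueness and symmetry in \cite[Conjecture 1.6(2)]{KOTV} for every $k$ when $\alpha$ is small. The other two predictions fail for every $k$ in this range. The multiplicities are corrected by Theorem~\ref{t:Disk}(2), and convexity is excluded because $1/(1+y^2)$ is strictly concave near its peak. The multiplicities we find are those observed numerically in \cite{AKO} for maximizers at fixed area. Our proof gives no explicit value for $\alpha_k$, and we make no claim for larger $\alpha$.

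The main new ingredient is a family of matrix-valued test functions. They are products of Blaschke factors in which the imaginary unit is replaced by a different Clifford matrix for each bubble. The device of representing unit vectors by such matrices is Tsirelson's \cite{Ts}. We also use the Borsuk-Ulam theorem on Blaschke products as in \cite{FM}, and the passage from approximate eigenfunctions to stability as in \cite{KNPS}. Expanding an energy around a sum of bubbles goes back at least to Bahri and Coron \cite{BC}.

\subsection*{Outline}
Section~\ref{s:Proof} contains the proofs of Theorems~\ref{t:Stab} and \ref{t:Asym}. In Section~\ref{s:Disk} we specialize to a disk and prove the three parts of Theorem~\ref{t:Disk} in turn.

\section{Proofs of Theorems~\ref{t:Stab} and \ref{t:Asym}}\label{s:Proof}
We identify functions on $\T$ with their harmonic extensions and write $\Lambda$ for the Dirichlet-to-Neumann operator. Unmarked integrals are over $\T$. For a density $V$, let $Q_V(u,v)=E(u,v)-\int Vuv$ and $Q_V(u)=Q_V(u,u)$. These forms act componentwise on functions with values in $\C$ or in a Euclidean space. We will use the Douglas formula and its pointwise version,
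\begin{equation}\label{e:J}
E(u)=\int J(u),\qquad\Lambda|u|^2=2u\cdot\Lambda u-2J(u),\qquad J(u)(z):=\frac1{2\pi}\int\frac{|u(z)-u(\zeta)|^2}{|z-\zeta|^2}\,|d\zeta|.
\end{equation}
The first of these gives
\begin{equation}\label{e:Prod}
E(uv)\le2\int\big(|u|^2J(v)+|v|^2J(u)\big),\qquad\|uv\|\le2\|u\|\|v\|.
\end{equation}

Given $a_1,\dots,a_k\in\D$, let $b_j$ be an automorphism of $\D$ vanishing at $a_j$. Put $P_j=P_{a_j}$, $V_0=\sum_jP_j$, and $\kappa_{ij}=\kappa(a_i,a_j)$. On $\T$,
\begin{equation}\label{e:Bl}
\Lambda(b_1\cdots b_j)=(P_1+\dots+P_j)\,b_1\cdots b_j,\qquad\frac{|b_j(z)-b_j(\zeta)|^2}{|z-\zeta|^2}=P_j(z)P_j(\zeta).
\end{equation}
Everything is M\"obius invariant if densities are transported as measures. In the \emph{$j$-th frame}, where $b_j$ is taken as the coordinate $z$, we have $a_j=0$, $P_j=1$, and
\begin{equation}\label{e:Frame}
\kappa_{ij}=1-|a_i|^2,\qquad P_i=\frac{\kappa_{ij}}{|z-a_i|^2},\qquad|b_i-b_i(a_j)|=\frac{\kappa_{ij}}{|z-a_i|}\quad\text{on }\T .
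\end{equation}

\subsection{Unitary test functions and proof of Theorem~\ref{t:Stab}}
In this subsection constants depend only on $k$. Put $V=\lambda_k(\rho)\rho$ and $Q=Q_V$. Let $N$ be the span of orthonormal eigenfunctions for $\lambda_0,\dots,\lambda_{k-1}$, and let $Y\subset H^{1/2}$ be its orthogonal complement with respect to $L^2(V)$. The splitting $u=u^N+u^Y$ is also orthogonal for $E$. We have $Q\le0$ on $N$ and $Q\ge0$ on $Y$, so the Cauchy-Schwarz inequality gives
\begin{equation}\label{e:CS}
|Q(u^Y,v)|^2\le Q(u^Y)E(v),\qquad|Q(u^N,v)|^2\le|Q(u^N)|\int V|v|^2 .
\end{equation}

\begin{lem}\label{l:B}
If $D<1$, there is a Blaschke product $B=b_1\cdots b_k$ with components in $Y$, and $Q(B)=2\pi D$. Its zeros satisfy
\[
\|V-V_0\|_*\le C\sqrt D,\qquad0<\eps:=\max_{i\ne j}\kappa_{ij}\le C\sqrt D .
\]
\end{lem}
\begin{proof}
For a unit vector $w=(w_0,w')\in\C^{k+1}$, define recursively
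\[
B_w(z)=\frac{w_0+zB_{w'/|w'|}(z)}{1+\bar w_0zB_{w'/|w'|}(z)},
\]
with $B_w=w_0$ if $w'$ is zero or empty. This is a Blaschke product of degree at most $k$. The map $w\mapsto B_w$ is odd. It is continuous for pointwise convergence in $\D$, and hence weak$^*$ continuous into $L^\infty(\T)$. Membership in $Y$ amounts to $2k$ real linear conditions, so by the Borsuk-Ulam theorem some $B=B_w$ has components in $Y$. Then $0\le Q(B)=2\pi(\deg B-k+D)$, which forces $\deg B=k$. By \eqref{e:Bl}, $Q(B,\psi B)=\int(V_0-V)\psi$. The first estimate now follows from \eqref{e:CS} and \eqref{e:Prod}.

For the second, we make quantitative the index count used in the proof of \cite[Theorem 4.6]{Sun}. Label the zeros so that $\eps=\kappa_{12}$, and let $Q_j$ be the form of the density $P_1+\dots+P_j$. For $t=(t_{-1},\dots,t_{k-1})\in\C^{k+1}$, put $f_j=t_{-1}\bar b_1+t_0+\sum_{i=1}^jt_i\,b_1\cdots b_i$. By \eqref{e:Bl}, $Q_1(f_1)=Q_1(t_0)\le0$ and $Q_j(f_j)=Q_j(f_{j-1})$ for $j\ge2$. Since $P_2\ge\eps P_1/4$ by \eqref{e:Frame}, we obtain
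\[
-Q_k(f_{k-1})\ge\sum_{j=1}^{k-1}\int P_{j+1}|f_j|^2\ge\frac{\pi\eps}2\big(|t_{-1}|^2+|t_0|^2+|t_1|^2\big)+\sum_{j=2}^{k-1}\int P_{j+1}|f_j|^2 .
\]
On $\T$ we have $|t_j|\le|f_j|+\sum_{i<j}|t_i|$, so the right side is at least $c\eps|t|^2$. Choose $t\ne0$ such that $f_{k-1}$ has components in $Y$. Then $0\le Q(f_{k-1})\le(-c\eps+C\|V-V_0\|_*)|t|^2$.
\end{proof}

From now on $D_0$, and hence $\eps$, is small. We put $L=\log(1/\eps)$. Matrices carry the inner product $\re\tr(A^*A')$, where the trace is normalized by $\tr I=1$. Unitary matrices are then unit vectors.

\begin{lem}\label{l:U}
For a suitable order and normalization of the $b_j$, there are pairs of complementary orthogonal projections $\Pi_j^\pm$ such that the unitary matrix function
\[
U=U_1\cdots U_k,\qquad U_j=b_j\Pi_j^++\bar b_j\Pi_j^-,
\]
satisfies $\int|J(U)-V_0|\le C\eps L^2$ and $E(U)=2\pi\big(k-\MC(\kappa_{ij})\big)+O(\eps^{3/2}L^2)$.
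\end{lem}
\begin{proof}
Let $\nu_1,\dots,\nu_k$ attain $\MC(\kappa_{ij})$. Taking linear combinations of $k$ anticommuting Hermitian involutions, we find Hermitian matrices with $\gamma_i\gamma_j+\gamma_j\gamma_i=2(\nu_i\cdot\nu_j)I$. Put $\Pi_j^\pm=(I\pm\gamma_j)/2$. Pass to the upper half-plane, order the points so that $y_j=\im a_j$ is nonincreasing, and take
\[
b_j=\frac{x-a_j}{x-\bar a_j},\qquad P_j=\frac{2y_j}{|x-a_j|^2},\qquad\kappa_{ij}=\frac{4y_iy_j}{|a_i-\bar a_j|^2}.
\]
Write $U(x)-U(x')=\sum_jT_j$, where
\[
T_j=(U_1\cdots U_{j-1})(x)\,\big(U_j(x)-U_j(x')\big)\,(U_{j+1}\cdots U_k)(x').
\]
By \eqref{e:Bl}, $T_j$ is a unitary matrix times $|x-x'|\sqrt{P_j(x)P_j(x')}$. So the terms $|T_j|^2$ contribute exactly $V_0$ to $J(U)$. The term $T_i\cdot T_j$, $i\ne j$, contributes at most $I_{ij}^2$ in $L^1$, where, by \eqref{e:Frame},
\[
I_{ij}:=\int\sqrt{P_iP_j}\le C\sqrt{\kappa_{ij}}\log(2/\kappa_{ij})\le C\sqrt\eps L .
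\]
This proves the first assertion.

Let $i<j$. The factors $U_l$ with $l<i$ or $l>j$ cancel in $T_i\cdot T_j$. For $i<l<j$, the inequalities $|a_i-\bar a_l|\le|x-a_i|+|x-a_l|$ and $y_l\le y_i$ give
\[
\sqrt{P_i}\,|1-b_l|=\frac{2y_l\sqrt{2y_i}}{|x-a_i||x-a_l|}\le\sqrt{\kappa_{il}}\,\big(\sqrt{P_i}+\sqrt{P_l}\big).
\]
Replacing these $U_l$ by $I$ therefore changes the contribution of $T_i\cdot T_j$ to $E(U)$ by at most $CI_{ij}\sqrt\eps\sum_l(I_{ij}+I_{lj})\le C\eps^{3/2}L^2$. What remains is the cross term of the product $U_iU_j$. Hence
\[
E(U)=2\pi k+\sum_{i<j}\big(E(U_iU_j)-4\pi\big)+O(\eps^{3/2}L^2).
\]
The four matrices $\Pi_i^\pm\Pi_j^\pm$ are orthogonal for $\tr(A^*A')$, so
\[
E(U_iU_j)=\tfrac12(1+\nu_i\cdot\nu_j)E(b_ib_j)+\tfrac12(1-\nu_i\cdot\nu_j)E(b_i\bar b_j).
\]
Here $E(b_ib_j)=4\pi$, and the Fourier series in the $j$-th frame gives $E(b_i\bar b_j)=4\pi(1-\kappa_{ij})$.
\end{proof}

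\begin{proof}[Proof of Theorem~\ref{t:Stab}]
We must show that $U$ nearly lies in $Y$. Fix a smooth $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,\frac1{16}]$ and to $0$ on $[\frac18,\infty)$. Define
\[
n_j=\prod_{i\ne j}\chi\Big(\frac{\log|b_j-b_j(a_i)|}{\log\eps}\Big).
\]
In the $j$-th frame this is a logarithmic cutoff around the points $a_i$, and in that frame
\[
E(n_j)\le C/L,\qquad\|\Lambda n_j\|_\infty\le C\|n_j\|_{C^2}\le C\eps^{-1/4},\qquad\int P_j(1-n_j^2)\le C\eps^{1/16}.
\]
By \eqref{e:Frame}, $|b_i-b_i(a_j)|\le\eps^{7/8}$ on the support of $n_j$ in $\T$. Thus the $n_j$ have disjoint supports. Lemma~\ref{l:B} gives $\int Vn_j^2\ge\pi$. For $n=\sum t_jn_j$ we also have
\begin{equation}\label{e:nY}
E(n^N)+\int V|n^Y|^2\le E(n)\le C|t|^2/L .
\end{equation}
It follows that $-Q(n^N)\ge|t|^2$. In particular, the $n_j^N$ form a basis of $N$.

In both $U$ and $B$, freeze each $b_i$, $i\ne j$, at the value $b_i(a_j)$, whose modulus is close to $1$. Eliminating $b_j$ gives bounded constant matrices $A^\pm$ such that
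\[
U=A^+B+A^-\bar B+r,\qquad|r|\le C\sum_{i\ne j}|b_i-b_i(a_j)|.
\]
In the $j$-th frame $\int|r|\le C\eps L$, and $|r|\le C\eps^{7/8}$ on the support of $n_j$. So $|Q(r,n_j)|\le C\eps^{3/4}L$. By \eqref{e:CS}, $|Q(B,n_j)|^2\le CD/L$. Together,
\[
|Q(U,n_j)|^2\le C\eta,\qquad\eta:=D/L+\eps^{3/2}L^2 .
\]
Write $U^N=n^N$, where $n=\sum t_jn_j$ has matrix coefficients. Then $|t|^2\le|Q(U^N)|$ and $Q(U^N)=Q(U,n)-Q(U^Y,n)$. With \eqref{e:CS} this yields $|Q(U^N)|\le C\eta+CQ(U^Y)/L$. Since $Q(U)=Q(U^Y)-|Q(U^N)|$, Lemma~\ref{l:U} gives
\begin{equation}\label{e:Key}
\tfrac12Q(U^Y)+|Q(U^N)|\le Q(U)+C\eta\le2\pi\big(D-\MC(\kappa_{ij})\big)+C\eta .
\end{equation}
Because $|U|=1$, \eqref{e:J} gives $Q(U,\psi U)=\int(J(U)-V)\psi$. By \eqref{e:CS} and Lemma~\ref{l:U}, the left side of \eqref{e:Key} is therefore at least $c\|V-V_0\|_*^2-C\eps^2L^4$. Hence
\[
\MC(\kappa_{ij})+c\|V-V_0\|_*^2\le D+C\eta .
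\]
As $\MC(\kappa_{ij})\ge2\eps$, we get first $\eps\le D$, and then $\eta\le CD/\log(1/D)$. This is \eqref{e:Stab}. Sharpness is shown at the end of this section.
\end{proof}

\subsection{Separated bubbles and proof of Theorem~\ref{t:Asym}}\label{s:Sep}
Let $\delta\to0$, and from now on put $L=\log(1/\delta)$. We call the points $a_j=(1-\delta_j)x_j$, $x_j=e^{i\theta_j}$, \emph{separated} if each $\delta_j$ is comparable to $\delta$ and the $x_j$ converge to distinct points. Constants may depend on these data. We normalize $b_j=c_j+is_j$ so that
\begin{equation}\label{e:bj}
1-b_j(z)=\delta_j\,\frac{x_j+z}{x_j-(1-\delta_j)z}.
\end{equation}
For $i\ne j$, direct computation gives $b_j(a_i)=1+O(\delta)$ and
\begin{equation}\label{e:kap}
\kappa_{ij}=\frac{4\delta_i\delta_j}{|x_i-x_j|^2}+O(\delta^3),\qquad\int b_j\,\overline{\Lambda b_i}=2\pi\frac{b_j'(a_i)}{b_i'(a_i)}=-2\pi\kappa_{ij}+O(\delta^3).
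\end{equation}
Every real $u\in H^{1/2}$ has a unique decomposition
\begin{equation}\label{e:Dec}
u=\xi_0+\re\sum_jA_j(b_j-1)+g,\qquad A_j=\xi_j-i\beta_j,
\end{equation}
in which $g(0)=0$ and $g$ is $E$-orthogonal to all $c_j$ and $s_j$. The latter means that $\nabla g(a_j)=0$ for all $j$. By \eqref{e:kap}, $|A|^2+E(g)\le CE(u)$. We write $Q_0=Q_{V_0}$ as
\[
Q_0(u)=\calH(u)-2\pi\sum_ju(a_j)^2,\qquad\calH(u):=E(u)-\sum_j\int P_j|u-u(a_j)|^2 .
\]

\begin{lem}\label{l:Lin}
For separated points and small $\delta$, the following hold.
\begin{enumerate}
\item[(a)] $g(a_j)^2\le CL\,E(g)$ and $u(a_j)=\xi_0-\xi_j+g(a_j)+O(\delta|A|)$.
\item[(b)] $|\calH(u,c_j)|+|\calH(u,s_j)|\le C\delta^2\sqrt{L\,E(u)}$.
\item[(c)] $\calH(g)\ge\frac13E(g)$ and $\calH(u)\ge\frac14E(g)-\pi\sum_{i<j}\kappa_{ij}|A_i-A_j|^2-C\delta^3|A|^2$.
\end{enumerate}
\end{lem}
\begin{proof}
{\bf(a)} For holomorphic $f$, the Cauchy-Schwarz inequality on the Taylor series gives $|f(a_j)-f(0)|^2\le CL\,E(f)$. The second claim follows by evaluating \eqref{e:Dec} at $a_j$.

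{\bf(b)} On holomorphic functions we regard $\calH$ as a Hermitian form, so that $\calH(\re f,\re\tilde f)=\frac12\re\calH(f,\tilde f)$. In $\calH(f,b_j)$, the term with $P_j$ cancels the energy by \eqref{e:Bl}. Cauchy's formula in the $i$-th frame evaluates the term with $P_i$, and we find
\begin{equation}\label{e:Exact}
\calH(f,b_j)=2\pi\sum_{i\ne j}\kappa_{ij}\,\frac{f(a_j)-f(a_i)}{b_j(a_i)} .
\end{equation}
This implies (b).

{\bf(c)} Let $g=\re f$, so that $f'(a_j)=0$. Consider the symmetric function $F(z,\zeta)=(f(z)-f(\zeta))/(z-\zeta)$ in the Hardy space of $\D^2$, with norm $\|\cdot\|_2$ for normalized measure. Then
\[
E(f)=2\pi\|F\|_2^2,\qquad\int P_j|f-f(a_j)|^2=2\pi(1-|a_j|^2)\|F(a_j,\cdot)\|_2^2 .
\]
The normalized Szeg\H o kernels at the $a_j$ have Gram matrix $I+O(\delta)$. Let $\Pi_1$ and $\Pi_2$ be the projections onto their span in the first and second variable. These projections commute, so
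\[
\sum_j(1-|a_j|^2)\|F(a_j,\cdot)\|_2^2\le(1+C\delta)\frac{\|\Pi_1F\|_2^2+\|\Pi_2F\|_2^2}2\le(1+C\delta)\frac{\|F\|_2^2+\|\Pi_1\Pi_2F\|_2^2}2 .
\]
Since $F(a_j,a_j)=0$, we have $\|\Pi_1\Pi_2F\|_2^2\le C\delta^2\sum_{i\ne j}|F(a_i,a_j)|^2\le C\delta^2L\,E(f)$. Thus $\calH(g)\ge(\frac12-o(1))E(g)$. Next, \eqref{e:Exact} gives
\[
\calH\Big(\re\sum_jA_jb_j\Big)=-\pi\sum_{i<j}\kappa_{ij}|A_i-A_j|^2+O(\delta^3|A|^2).
\]
The cross term with $g$ is absorbed using (b).
\end{proof}

The next lemma is a converse to Theorem~\ref{t:Stab}.

\begin{lem}\label{l:Con}
Fix $\eta>0$. For separated points and small $\delta$, there is a density $V=(1+O(\delta^2))V_0$ with $\lambda_k(V)\ge1$ and $\int V=2\pi\big(k-\MC(\kappa_{ij})-k\eta\delta^2\big)$.
\end{lem}
\begin{proof}
By semidefinite programming duality, there are $t_j\ge0$ such that
\[
\sum_jt_j=\MC(\kappa_{ij})=O(\delta^2),\qquad2\sum_jt_j\beta_j^2\ge\sum_{i<j}\kappa_{ij}(\beta_i-\beta_j)^2\quad\text{for all }\beta\in\R^k.
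\]
The density $V=\sum_j\big(1-\eta\delta^2-t_j(1-2\re b_j^2)\big)P_j$ has the stated mass. It suffices to show that $Q_V(u)\ge0$ under the $k$ conditions $u(a_j)=0$.

For such $u$, the function $r_j=u-\xi_jc_j-\beta_js_j$ vanishes at $a_j$. Hence $\int P_jr_j^2\le C(\delta^2|A|^2+E(g))$, by the Poincar\'e inequality in the $j$-th frame and $\int P_j|b_i-b_i(a_j)|^2=2\pi\kappa_{ij}$. Also,
\[
\int P_j\big(\eta\delta^2+t_j(1-2\re b_j^2)\big)(\xi_jc_j+\beta_js_j)^2=\pi\eta\delta^2|A_j|^2+2\pi t_j\beta_j^2 .
\]
Therefore
\[
Q_V(u)=\calH(u)+\pi\eta\delta^2|A|^2+2\pi\sum_jt_j\beta_j^2+O\big(\delta^3|A|^2+\delta E(g)\big).
\]
By Lemma~\ref{l:Lin}(a), $(\xi_i-\xi_j)^2\le C(\delta^2|A|^2+L\,E(g))$. Lemma~\ref{l:Lin}(c) and the choice of the $t_j$ now give $Q_V(u)\ge(\frac14-o(1))E(g)+(\pi\eta-o(1))\delta^2|A|^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Asym}]
Put $\delta=\alpha|\Gamma|/(\pi k)$ and $w=|\Phi'|$, which is continuous and positive on $\T$. Pulled back by $\Phi$, the set $\calA_\alpha$ consists of the densities $0\le\rho\le w$ of mass $\pi k\delta$. Their deficits $D$ satisfy $\lambda_k(\rho)\delta=2(1-D/k)$. So \eqref{e:Asym} says that the least deficit is $4\calC_k(\Omega)\delta^2+o(\delta^2)$.

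First let the points $\Phi(x_j)$ attain $\calC_k(\Omega)$, and apply Lemma~\ref{l:Con} with $\delta_j=(1+\eta)\delta/w(x_j)$. We have $P_j\le2/\delta_j$, and $P_j=O(\delta)$ outside any neighborhood of $x_j$. Hence $\pi k\delta\,V/\int V\le w$ for small $\delta$, so this density is admissible. Using \eqref{e:kap} and letting $\eta\to0$, we see that the least deficit is at most $4\calC_k(\Omega)\delta^2+o(\delta^2)$. The deficit of $\rho_\alpha$ then also satisfies
\begin{equation}\label{e:Dup}
D\le4\calC_k(\Omega)\delta^2+o(\delta^2).
\end{equation}

Now let $\lambda=\lambda_k(\rho_\alpha)$, so that $\lambda\delta\to2$ and $V=\lambda\rho_\alpha\le\lambda w$. Theorem~\ref{t:Stab} provides points $a_j=(1-\delta_j)x_j$. Along a subsequence, the $x_j$ converge and $\delta_jw(x_j)/\delta\to\ell_j\in[0,\infty]$. We claim that $\ell_j\ge1$. If $\ell_j<\infty$, then $\delta_j\to0$. For $0\le\psi\in C_c^\infty(\R)$, the functions $\psi((\theta-\theta_j)/\delta_j)$ are bounded in $\|\cdot\|$. Testing $V-V_0$ with them gives
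\[
\int_\R\frac{2\psi(y)}{1+y^2}\,dy\le2\ell_j\int_\R\psi(y)\,dy .
\]
Concentrating $\psi$ at the origin proves the claim.

By \eqref{e:Stab} and \eqref{e:Dup}, $\delta_i\delta_j\le C\delta^2|1-\bar a_ia_j|^2$ for $i\ne j$. Since all $\ell_j\ge1$, it follows that all $\ell_j$ are finite and that the points are separated. Let $z_j=\lim\Phi(x_j)$. Dividing \eqref{e:Stab} by $\delta^2$ gives
\[
4\MC\big(\ell_i\ell_jK_\Omega(z_i,z_j)\big)+c\,\delta^{-2}\|V-V_0\|_*^2\le\delta^{-2}D+o(1)\le4\calC_k(\Omega)+o(1).
\]
The first term is strictly increasing in each $\ell_j$, because optimal vectors $\nu_i$ are never all equal. Hence $\ell_j=1$, the $z_j$ attain $\calC_k(\Omega)$, and
\begin{equation}\label{e:Tight}
D=4\calC_k(\Omega)\delta^2+o(\delta^2)=\MC(\kappa_{ij})+o(\delta^2),\qquad\|V-V_0\|_*=o(\delta).
\end{equation}
The same test functions give the limiting profile. Every sequence $\alpha\to0$ has such a subsequence, so the theorem follows.

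The argument applies to any points satisfying \eqref{e:Stab}. Thus \eqref{e:Tight} also shows that the coefficient of $\MC$ in Theorem~\ref{t:Stab} cannot be increased.
\end{proof}

\section{Analysis of maximizers for a disk}\label{s:Disk}
In this section $\Omega=\D$. Then $K_\D(e^{i\theta},e^{i\theta'})=h(\theta-\theta')$, where $h(t)=1/(4\sin^2(t/2))$. Note that $h''>0$ on $(0,2\pi)$.

\subsection{Optimal configurations and proof of Theorem~\ref{t:Disk}(1)}\label{s:Poly}
Let $\theta_j^*=2\pi j/k$. Let $K$ be the matrix with zero diagonal and entries $K_{ij}=h(\theta_i^*-\theta_j^*)$. The form $\sum_{i<j}K_{ij}|\beta_i-\beta_j|^2$ is circulant. Its eigenvalue on the vector $(e^{2\pi ilj/k})_j$, $0\le l<k$, is
\[
\sum_{r=1}^{k-1}\Big(1-\cos\frac{2\pi lr}k\Big)h\Big(\frac{2\pi r}k\Big)=\frac12\sum_{r=1}^{k-1}\frac{\sin^2(\pi lr/k)}{\sin^2(\pi r/k)}=\frac{l(k-l)}2 .
\]
The last step is Parseval's identity for $1+z+\dots+z^{l-1}$ on the $k$-th roots of unity. The top eigenspace $\calE\subset\R^k$ has dimension one for even $k$ and two for odd $k$. It is also an eigenspace of $K$.

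It follows that $\MC(K)=\frac k4\lfloor k^2/4\rfloor$. This value is attained by $\nu_j=e^{2\pi ilj/k}\in\R^2$ with $l=\lfloor k/2\rfloor$. For any optimal $\nu$, the vectors $(\zeta\cdot\nu_j)_j$, with $\zeta$ arbitrary, lie in $\calE$. They fill $\calE$, because for odd $k$ no vector with entries $\pm1$ has sum zero.

For arbitrary $\theta_1<\dots<\theta_k$, extended by $\theta_{j+k}=\theta_j+2\pi$, the choice $\nu_j=e^{2\pi ilj/k}$ gives
\[
\MC\big(h(\theta_i-\theta_j)\big)\ge\frac12\sum_{r=1}^{k-1}\Big(1-\cos\frac{2\pi lr}k\Big)\sum_{j=1}^kh(\theta_{j+r}-\theta_j)\ge\MC(K),
\]
by Jensen's inequality. The term $r=1$ shows that equality requires equal spacing. Thus $\calC_k(\D)=\frac k4\lfloor k^2/4\rfloor$, and \eqref{e:Asym} gives the stated expansion. \qed

\subsection{Eigenfunctions of a maximizer and proof of Theorem~\ref{t:Disk}(2)}
To prove parts (2) and (3), it suffices to verify them along a subsequence of any sequence $\alpha\to0$. We pass to subsequences freely. Let $\rho$ be a maximizer, $\lambda=\lambda_k(\rho)$, and $V=\lambda\rho$. We keep the notation of Section~\ref{s:Sep}. After a rotation, $\theta_j\to\theta_j^*$, $\delta_j/\delta\to1$, $\lambda\delta\to2$, and \eqref{e:Tight} holds.

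\begin{lem}\label{l:Eig}
Let $\Lambda u=Vu$ and $|u|\le1$. Then $\xi_0$ and $A$ in \eqref{e:Dec} are bounded, and
\[
u(a_j)=o(\delta),\qquad|\xi_j-\xi_0|+\|g\|=O(\delta L),\qquad\|g\|_{L^2}=o(\delta),\qquad\|J(g)\|_\infty=o(\lambda).
\]
\end{lem}
\begin{proof}
We have $E(u)\le\int V\le2\pi k$, so $\|u\|$, $A$, and $\xi_0$ are bounded. By \eqref{e:Tight},
\[
\calH(u,\psi)-2\pi\sum_iu(a_i)\psi(a_i)=\int(V-V_0)u\psi=o(\delta)\|\psi\| .
\]
Take $\psi=1-c_j$. It equals $1$ at $a_j$ and is $O(\delta)$ at the other $a_i$, so Lemma~\ref{l:Lin}(b) gives $u(a_j)=o(\delta)$. Taking $\psi=g$ and using Lemma~\ref{l:Lin}(b,c), we get $E(g)\le o(\delta)\|g\|$. Since $|\Lambda g|\le C/\delta$, splitting the Fourier series of $g$ at frequency $\delta^{-4}$ gives $\|g\|\le C\sqrt{L\,E(g)}+C\delta$. Hence $\|g\|=O(\delta L)$, and Lemma~\ref{l:Lin}(a) gives the bound on $\xi_j-\xi_0$.

With $r_j=u-\xi_jc_j-\beta_js_j$, we have
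\[
\Lambda g=(V-V_0)u+\sum_jP_jr_j,\qquad\int P_jr_j=2\pi u(a_j)=o(\delta),\qquad|r_j|\le C\delta L+C\sum_{i\ne j}|1-b_i| .
\]
In particular, $\int P_j|r_j||z-x_j|^{1/2}=O(\delta^{3/2}L)$. Because $H^1\subset C^{1/2}$, it follows that $\Lambda g=o(\delta)$ in $H^{-1}$, that is, $g=o(\delta)$ in $L^2$.

Finally, $\|g\|_{C^{7/8}}\le C\|\Lambda g\|_\infty\le C/\delta$. Splitting the integral for $J(g)$ at distance $\delta^2$ gives $J(g)\le C(\delta^{-1/2}+L^2)$.
\end{proof}

In particular, $\|u\|_\infty$ is comparable to $|\xi_0|+|\beta|$ on the eigenspace. So the multiplicity $m$ is at most $k+1$, and we may take it to be constant.

We next use the optimality condition in the form of \cite[Lemma 4.1]{Sun}. There is $U\colon\T\to\R^m$ such that
\begin{equation}\label{e:Opt}
\Lambda U=VU,\qquad d:=1-|U|^2\ge0,\qquad(\lambda-V)\,d=0 .
\end{equation}
We recall the proof. For no $\rho'\in\calA_\alpha$ is $\int(\rho'-\rho)u^2$ negative definite on the eigenspace. Otherwise, moving toward $\rho'$ would increase $\lambda_k$ to first order \cite[Lemma 2.2(e)]{KOTV}. Separating these forms from the negative definite ones gives a nonzero vector $U$ of eigenfunctions such that $\rho$ minimizes $\int\rho'|U|^2$ over $\calA_\alpha$. So for some $r\ge0$ we have $|U|\le r$ a.e.\ on $\{\rho>0\}$ and $|U|\ge r$ a.e.\ on $\{\rho<1\}$. For $\psi=(1-r/|U|)_+U$, the Douglas formula gives $E(\psi)\le E(U,\psi)=\int VU\cdot\psi=0$. Thus $\psi$ is constant, hence zero, and we rescale so that $r=1$.

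Decompose the components of $U$ as in \eqref{e:Dec}. Let $\nu_0$ and $\nu_j\in\R^m$ be the limits of the coefficients $\xi_0$ and $\beta_j$. By Lemma~\ref{l:Eig} and \eqref{e:bj}, $U\to\nu_0$ in $L^2$, and
\begin{equation}\label{e:v}
v_\alpha:=\frac{U-\xi_0}\delta\longrightarrow v:=-2\pi\nu_0\sum_j\boldsymbol\delta_{\theta_j^*}+v_\perp\quad\text{in }H^{-1},\qquad v_\perp:=-\sum_j\nu_j\cot\frac{\theta-\theta_j^*}2 .
\end{equation}
Here $\boldsymbol\delta$ denotes a Dirac mass, and the cotangents are principal values.

\begin{lem}\label{l:Map}
The map $U$ has the following properties.
\begin{enumerate}
\item[(a)] For each $j\ge1$, the pair $\nu_0,\nu_j$ is orthonormal. Also $d\to0$ uniformly, and $J(U)\le(1+o(1))\lambda$.
\item[(b)] $\lambda\int d=O(\delta^2)$ and $E(d)+\lambda\int d^2=o(\delta^2)$.
\item[(c)] The vectors $\nu_1,\dots,\nu_k$ attain $\MC(K)$.
\item[(d)] The weak limit $\mu$ of the measures with density $\lambda d/\delta^2$ has an atom at every $\theta_j^*$.
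\end{enumerate}
\end{lem}
\begin{proof}
{\bf(a)} With $b(y)=(y-i)/(y+i)$, we have, locally uniformly in $y$,
\begin{equation}\label{e:uj}
U(\theta_j+\delta y)\to u_j(y):=\nu_0\re b(y)+\nu_j\im b(y).
\end{equation}
By Theorem~\ref{t:Asym}, the weak limit of $1-\rho$ in these variables is positive almost everywhere. Since $(1-\rho)d=0$, we get $|u_j|\equiv1$, which is the orthonormality. At each point of $\T$, all but at most one of the $b_j$ are $1+o(1)$, so $d\to0$ uniformly. Since $\sqrt J$ is a seminorm at each point,
\begin{equation}\label{e:JU}
\sqrt{J(U)}\le(1+o(1))\sum_j\sqrt{P_j}+o(\sqrt\lambda)\le(1+o(1))\sqrt\lambda .
\end{equation}

{\bf(b)} By \eqref{e:J} and \eqref{e:Opt}, $\frac12E(d)=\int\big(J(U)-\lambda+\lambda d\big)d$. Let $O$ be any fixed neighborhood of the points $\theta_j^*$. By \eqref{e:JU}, $J(U)=o(\lambda)$ outside $O$. Hence
\begin{equation}\label{e:Ed}
E(d)+\lambda\int_{\T\setminus O}d\le o(1)\,\lambda\int d .
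\end{equation}
Write $U=\re f$ with $f$ holomorphic, so that $zf'=\Lambda U-i\partial_\theta U$ on $\T$. The complex bilinear square $zf'\cdot zf'$ lies in the Hardy space of exponent one and vanishes at $0$. Its imaginary part on $\T$ is
\begin{equation}\label{e:Stat}
-2\Lambda U\cdot\partial_\theta U=V\,\partial_\theta d=\lambda\,\partial_\theta d ,
\end{equation}
because $\partial_\theta d=0$ a.e.\ on $\{d=0\}$. Therefore
\[
zf'\cdot zf'=-\frac\lambda{2\pi}\int G_\theta(z)\,d(\theta)\,d\theta,\qquad G_\theta(z):=\frac{2e^{i\theta}z}{(e^{i\theta}-z)^2}.
\]
By \eqref{e:v}, $zf'/\delta\to-\sum_j(\nu_0-i\nu_j)G_{\theta_j^*}$ locally uniformly in $\D$. With (a), this gives
\begin{equation}\label{e:Hopf}
-\frac\lambda{2\pi\delta^2}\int G_\theta\,d(\theta)\,d\theta\longrightarrow\sum_{i\ne j}(1-\nu_i\cdot\nu_j)\,G_{\theta_i^*}G_{\theta_j^*}.
\end{equation}
Thus $\lambda\int\psi d=O(\delta^2)$ for each trigonometric polynomial $\psi$ of mean zero. Take $\psi=2\cos k\theta$ and $O=\{\psi>1\}$. Then \eqref{e:Ed} gives $\lambda\int d=O(\delta^2)$, and the rest follows from \eqref{e:Ed} and (a).

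{\bf(c)} Since $V_0\le(1+o(1))\lambda$, part (b) gives
\[
Q_0(U)=\int(V-V_0)(1-d)=-2\pi D-\int(\lambda-V_0)d\le-2\pi D+o(\delta^2).
\]
Lemmas~\ref{l:Lin}(c) and \ref{l:Eig} give $Q_0(U)\ge-8\pi\delta^2\sum_{i<j}K_{ij}(1-\nu_i\cdot\nu_j)-o(\delta^2)$. Now use $D=4\delta^2\MC(K)+o(\delta^2)$.

{\bf(d)} Multiply the limiting identity \eqref{e:Hopf} by $(e^{i\theta_j^*}-z)^2$ and let $z\to e^{i\theta_j^*}$ radially. The result is $\mu(\{\theta_j^*\})=8\pi\sum_iK_{ij}(1-\nu_i\cdot\nu_j)$. This is positive, since by (c) the vectors $\nu_1,\dots,\nu_k$ are not all equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Disk}(2)]
The images of the eigenspaces under $u\mapsto(\xi_0,\beta)$ converge to an $m$-dimensional subspace $\mathcal L\subset\R\oplus\R^k$. It contains $(\zeta\cdot\nu_0,\dots,\zeta\cdot\nu_k)$ for all $\zeta\in\R^m$. By Lemma~\ref{l:Map}(a,c) and Section~\ref{s:Poly}, $\mathcal L\supset\R\oplus\calE$. We show that equality holds.

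Let $(0,\beta)$ and $(0,\tilde\beta)$ lie in $\mathcal L$. After subtracting small multiples of $\nu_0\cdot U$, we can realize them as limits of eigenfunctions $u,\tilde u$ with $\xi_0=0$. By Lemma~\ref{l:Eig} and $\|1-c_j\|_{L^2}=O(\sqrt\delta)$, we have $u=\sum_j(\beta_j+o(1))s_j+o(\delta)$ in $L^2$, and likewise for $\tilde u$.

Let $\psi$ be smooth and equal to a constant $\psi_j$ near each $\theta_j^*$. The commutator $[\Lambda,\psi]$ is antisymmetric and bounded on $L^2$. Also $[\Lambda,\psi]s_j=\Lambda((\psi-\psi_j)s_j)-(\psi-\psi_j)P_js_j$ is $O(\delta)$ in $L^2$. By \eqref{e:bj} and \eqref{e:kap},
\[
\int s_i[\Lambda,\psi]s_j=\int\psi(P_i-P_j)s_is_j=(\psi_i-\psi_j)E(s_i,s_j)+O(\delta^3L)=-4\pi\delta^2(\psi_i-\psi_j)K_{ij}+o(\delta^2).
\]
The eigenvalue equation gives $\int u[\Lambda,\psi]\tilde u=0$. Hence $\sum_{i,j}(\psi_i-\psi_j)K_{ij}\beta_i\tilde\beta_j=0$ for all choices of the $\psi_j$. In other words,
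\[
\beta_j(K\tilde\beta)_j=\tilde\beta_j(K\beta)_j\qquad\text{for all }j.
\]
For each $j$ there is $\tilde\beta\in\calE$ with $\tilde\beta_j\ne0$. Since $\calE$ is an eigenspace of $K$, it follows that $\beta\in\calE$. Thus $m=1+\dim\calE$.
\end{proof}

\subsection{Local analysis near a maximizer and proof of Theorem~\ref{t:Disk}(3)}
Define $F(u)=E(u)+\lambda\int(1-|u|^2)$. By \eqref{e:Opt}, $F(U)=\int V$. If $\tilde V\le\lambda$ is another density and $|u|\le1$, then
\begin{equation}\label{e:Dual}
\int\tilde V\le F(u)-Q_{\tilde V}(u).
\end{equation}
We will move, dilate, and tilt the bubbles of $U$ in a way that strictly lowers $F$. We then show that one of the deformed maps is a test function for any other maximizer.

The parameters are $p\in\R^k$ with $\sum p_j=0$, $q\in\R^k$, and $\tau_j\in\{\nu_0,\nu_j\}^\perp\subset\R^m$. Fix smooth cutoffs $\chi_j$ with disjoint supports, equal to $1$ near $\theta_j^*$. Fix also $0\le n\in C_c^\infty(\R)$ whose Dirichlet energy in the half-plane is less than $\int_\R2n^2/(1+y^2)\,dy$; a wide logarithmic cutoff will do. Put
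\[
X=\sum_j\chi_j\big(p_j+q_j(\theta-\theta_j^*)\big),\qquad T=\mathrm{id}+X,\qquad\varphi=\sum_j\tau_j\,n\Big(\frac{\theta-\theta_j}\delta\Big).
\]
Let $T_p$ denote $T$ for $q=0$, and define
\[
\omega=-\sum_j\nu_j\Big(\cot\frac{T_p\theta-T_p\theta_j^*}2-\cot\frac{\theta-\theta_j^*}2\Big),\qquad R=\exp\big(\delta(\omega\nu_0^t-\nu_0\omega^t)\big).
\]
The $j$-th term of $\omega$ vanishes near $\theta_j^*$. So $\omega$ is smooth in $(\theta,p)$, is orthogonal to $\nu_0$, and vanishes for $p=0$. The matrix $R$ is orthogonal. With a constant $M>0$ to be chosen, set
\[
\hat d=(1-MX')\,d,\qquad\hat U=\sqrt{1-\hat d}\ \frac{U+\varphi}{|U+\varphi|},\qquad U_{p,q,\tau}=(R\hat U)\circ T^{-1}.
\]
Then $U_{0,0,0}=U$, and $|U_{p,q,\tau}|\le1$ for small parameters. Let $\varrho^2=|\tau|^2+\delta^2(|p|^2+|q|^2)$.

\begin{lem}\label{l:Def}
There are $M,c>0$ such that, whenever $(p,q,\tau)\to0$ as $\alpha\to0$, we eventually have
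\[
F(U_{p,q,\tau})\le\int V-c\varrho^2 .
\]
\end{lem}
\begin{proof}
Write $Q=Q_V$ and $S_X(u)=E(u\circ T^{-1})-E(u)$. Since $(\lambda-V)\hat d=0$, we have the exact identity
\begin{equation}\label{e:FF}
F(U_{p,q,\tau})-\int V=Q(R\hat U)+S_X(R\hat U)+\lambda\int X'd-M\lambda\int(X')^2d .
\end{equation}
We estimate the first two terms for fixed $M$.

\smallskip\noindent\emph{Step 1: the tilt.}
Let $\|u\|_\lambda^2=E(u)+\lambda\int|u|^2$, so that $|Q(u,\tilde u)|\le\|u\|_\lambda\|\tilde u\|_\lambda$. The difference $Z=\hat U-U$ equals
\[
Z=\varphi+\big(MX'd-2U\cdot\varphi-|\varphi|^2\big)\,\Theta,\qquad\Theta=\frac{U+\varphi}{|U+\varphi|\big(|U+\varphi|+\sqrt{1-\hat d}\big)} .
\]
By Lemma~\ref{l:Map}(a), $|\Theta|\le C$ and $J(\Theta)\le C\lambda$. By \eqref{e:Prod}, multiplication by $\Theta$ is then bounded in $\|\cdot\|_\lambda$.

Lemma~\ref{l:Map}(b) gives $\|X'd\|_\lambda=o(\varrho)$, and clearly $\||\varphi|^2\|_\lambda=O(|\tau|^2)$. Since $\tau_j\perp\nu_0,\nu_j$, Lemma~\ref{l:Eig} shows that $\tau_j\cdot U=o(|\tau_j|)$ and $J(\tau_j\cdot U)=o(\lambda|\tau_j|^2)$ on a fixed neighborhood of $\theta_j^*$. Moreover $J\big(n((\cdot-\theta_j)/\delta)\big)\le CP_j$. So \eqref{e:Prod} gives $\|U\cdot\varphi\|_\lambda=o(|\tau|)$.

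Thus $\|Z-\varphi\|_\lambda=o(\varrho)$. By the choice of $n$ and the limiting profile of $\rho$, we have $Q(\varphi)\le-c|\tau|^2$. Hence
\begin{equation}\label{e:S1}
Q(Z)\le-c|\tau|^2+o(\varrho^2),\qquad\|Z\|_{L^2}=O(\sqrt\delta\,\varrho).
\end{equation}

\smallskip\noindent\emph{Step 2: the rotation.}
We have $R-I=O(\delta|p|)$ in every $C^l$. So $[\Lambda,R]$ has norm $O(\delta|p|)$ on $L^2$. Since $(\Lambda-V)U=0$ and $R$ is orthogonal,
\[
Q(R\hat U)=\int[\Lambda,R]U\cdot\big((R-I)U+2RZ\big)+\int[\Lambda,R]Z\cdot RZ+Q(Z).
\]
Using $U\to\nu_0$ in $L^2$ and \eqref{e:S1}, we obtain
\begin{equation}\label{e:S2}
Q(R\hat U)=\delta^2E(\omega)+Q(Z)+o(\varrho^2),\qquad\|R\hat U-U-\delta\omega\|_{L^2}=o(\varrho).
\end{equation}

\smallskip\noindent\emph{Step 3: the change of variables.}
The kernel
\[
k_X(\theta,\theta')=T'(\theta)T'(\theta')h(T\theta-T\theta')-h(\theta-\theta')=\partial_\theta\partial_{\theta'}\log\frac{\sin((T\theta-T\theta')/2)}{\sin((\theta-\theta')/2)}
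\]
is smooth in $(\theta,\theta',p,q)$. It vanishes for $X=0$ and has mean zero in each angle. By the Douglas formula, $S_X(u)=-\frac1\pi\iint k_X\,u(\theta)\cdot u(\theta')$. So $S_X$ extends to distributions, and \eqref{e:S2} gives
\[
S_X(R\hat U)=\delta^2S_X(v_\alpha+\omega)+o(\varrho^2).
\]
Put $\Psi_\alpha(p,q)=E(\omega)+S_X(v_\alpha+\omega)$. By \eqref{e:v}, $\Psi_\alpha$ converges in $C^2$ near $0$ to $\Psi(p,q)=E(\omega)+S_X(v+\omega)$. The linear part of $\delta^2\Psi_\alpha$ is that of $S_X(U)$. By \eqref{e:Stat}, it equals
\[
-2\int X\,\partial_\theta U\cdot\Lambda U=-\lambda\int X'd ,
\]
which exactly cancels the third term of \eqref{e:FF}. Since $X'=q_j$ near $\theta_j^*$, we arrive at
\begin{equation}\label{e:S3}
F(U_{p,q,\tau})-\int V\le-c|\tau|^2+\delta^2\Big(\Psi^{(2)}(p,q)-M\sum_j\mu(\{\theta_j^*\})\,q_j^2\Big)+o(\varrho^2).
\end{equation}
Here $\Psi^{(2)}$ is the quadratic Taylor term of $\Psi$. It does not depend on $M$.

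\smallskip\noindent\emph{Step 4: the limiting Hessian.}
Let $q=0$ and $\Delta_{ij}=h(\theta_i^*-\theta_j^*+p_i-p_j)-K_{ij}$ for $i\ne j$. Then $T$ is a translation near each $\theta_j^*$, so $k_X(\theta_j^*,\theta_j^*)=0$. The component of $v$ along $\nu_0$ therefore contributes $-8\pi\sum_{i<j}\Delta_{ij}$ to $\Psi$.

The orthogonal component is $u=v_\perp+\omega$, and $u\circ T^{-1}=-\sum_j\nu_j\cot((\theta-T\theta_j^*)/2)$. For smooth $\psi$, Fourier series give $E\big(\cot((\cdot-\theta_0)/2),\psi\big)=2\pi\psi'(\theta_0)$. Hence
\[
E(u,\psi)+S_X(u,\psi)=E(u\circ T^{-1},\psi\circ T^{-1})=-2\pi\sum_j\nu_j\cdot\psi'(\theta_j^*)=E(v_\perp,\psi).
\]
Thus $S_X(u,\psi)=-E(\omega,\psi)$, and this identity extends to distributions $\psi$. Taking $\psi=u$ gives
\[
E(\omega)+S_X(u)=-E(\omega,v_\perp)=2\pi\sum_j\nu_j\cdot\omega'(\theta_j^*)=8\pi\sum_{i<j}(\nu_i\cdot\nu_j)\Delta_{ij}.
\]
Adding the two contributions, we find
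\[
\Psi^{(2)}(p,0)=-4\pi\sum_{i<j}(1-\nu_i\cdot\nu_j)\,h''(\theta_i^*-\theta_j^*)\,(p_i-p_j)^2 .
\]
The vectors $\nu_1,\dots,\nu_k$ are not all equal, so the pairs with $\nu_i\ne\nu_j$ form a connected graph. Hence this form is negative definite on $\{\sum p_j=0\}$. By Lemma~\ref{l:Map}(d), the bracket in \eqref{e:S3} is negative definite in $(p,q)$ once $M$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Disk}(3)]
Let $\tilde\rho$ be a second maximizer and $\tilde V=\lambda\tilde\rho$. Rotate it so that its bubbles lie at angles $\tilde\theta_j\to\theta_j^*$. We claim that, eventually,
\begin{equation}\label{e:Claim}
\tilde V=V(\cdot-\gamma)\qquad\text{for some }\gamma=o(1).
\end{equation}
Let $N$, $Y$, and $n_j$ be the spaces and cutoffs attached to $\tilde V$ in the proof of Theorem~\ref{t:Stab}. Let $(t,q,\tau)$, with $t\in\R^k$, range over a small fixed ball in a space of dimension $km$. Determine $p$, with $\sum p_j=0$, and $\gamma\in\R$ from the equations
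\[
T\theta_j+\gamma=\tilde\theta_j+\delta t_j,\qquad j=1,\dots,k.
\]
Then $p$ and $\gamma$ tend to $0$ uniformly. Put $\tilde U=U_{p,q,\tau}(\cdot-\gamma)$. Since the $n_j^N$ form a basis of $N$, the components of $\tilde U$ lie in $Y$ exactly when the vectors
\[
\Xi_j(t,q,\tau)=\int\tilde V\,\tilde U\,n_j^N\in\R^m,\qquad j=1,\dots,k,
\]
all vanish.

By \eqref{e:nY}, replacing $n_j^N$ by $n_j$ changes $\Xi_j$ by $o(1)$. In the variable $y=(\theta-\tilde\theta_j)/\delta$, the measure $\tilde Vn_j\,d\theta$ converges to $2\,dy/(1+y^2)$. No mass is lost, since the total mass tends to $2\pi$. By \eqref{e:uj}, $\Xi_j$ therefore converges uniformly to
\[
\int_\R\frac{u_j+\tau_jn}{|u_j+\tau_jn|}\Big(\frac{y-t_j}{1+q_j}\Big)\,\frac{2\,dy}{1+y^2}.
\]
For $\tau_j=0$ this equals $2\pi(\nu_0\re b+\nu_j\im b)$ evaluated at $(i-t_j)/(1+q_j)$. So it vanishes at the origin, and its derivative there in $(t_j,q_j)$ is an isomorphism onto the span of $\nu_0$ and $\nu_j$. Its derivative in $\tau_j$ is a positive multiple of the identity on $\{\nu_0,\nu_j\}^\perp$. The limit map thus has a nondegenerate zero at the origin. By Brouwer degree, $(\Xi_1,\dots,\Xi_k)$ has a zero $(t,q,\tau)$ that tends to $0$.

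At this zero, $Q_{\tilde V}(\tilde U)\ge0$. Since $F$ is rotation invariant, \eqref{e:Dual} and Lemma~\ref{l:Def} give
\[
\int\tilde V\le\int V-c\varrho^2-Q_{\tilde V}(\tilde U).
\]
The two masses are equal, so $\varrho=0$ and $Q_{\tilde V}(\tilde U)=0$. The first equality says that $\tilde U=U(\cdot-\gamma)$. The second, with \eqref{e:CS}, says that $\Lambda\tilde U=\tilde V\tilde U$. As $U$ never vanishes, \eqref{e:Claim} follows.

This proves uniqueness up to rotation. Applied to the mirror image of $\rho$, it gives a reflection symmetry. Finally, apply \eqref{e:Claim} to $\tilde V=V(\cdot-2\pi/k)$. Then $2\pi/k-\gamma$ is a period of $V$, and hence so is $k\gamma$. If $\gamma\ne0$ along a subsequence, then $V$ has periods tending to $0$, and its weak limit is rotation invariant. But that limit is $2\pi\sum_j\boldsymbol\delta_{\theta_j^*}$. So $\gamma=0$, and $\rho$ is invariant under the rotation by $2\pi/k$.
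\end{proof}

\end{document}
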